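\documentclass[letterpaper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,algorithm,hyperref}
\usepackage[margin=1.05in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\hset}{\mathbb H}
\newcommand{\E}{\mathbb E}
\newcommand{\mm}{\mathbf m}
\newcommand{\CC}{\mathbf C}
\newcommand{\GG}{\mathbf G}
\newcommand{\UU}{\mathbf U}
\newcommand{\WW}{\mathbf W}
\newcommand{\eps}{\varepsilon}
\newcommand{\tp}{\mathsf T}
\newcommand{\dm}{d_{\mathrm{model}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[Identification of Arbitrary Mixtures of Binary Product Distributions]{Identification of Arbitrary Mixtures of Binary Product Distributions in Nearly Singly Exponential Time}
\author{Claude}
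\date{Autonomous unpublished manuscript}

\begin{abstract}
A mixture of $k$ product distributions on $n$ bits can be identified with sample and time complexity $(1/\zeta)^{O(k)}$ from $2k-1$ bits that are $\zeta$-separated. Gordon, Jahn, Mazaheri, Rabani and Schulman, who proved this, asked whether all mixtures can be learned at a similar cost, and which mixtures are identifiable.

We treat both questions with no separation assumption. If a model is determined by knowing its distribution to within $\tau$, we identify it with sample and time complexity $(nk)^{k^{1+o(1)}}(1/\tau)^{k^{o(1)}}$. From perfect statistics we find a model, and decide whether it is unique, in time $(nk)^{\tilde O(k)}$. We properly learn every mixture in time $(nk/\eps)^{k^{1+o(1)}}$, where the previous exponent was $O(k^3)$. Under the randomized exponential time hypothesis, the last two exponents are optimal up to a factor $k^{o(1)}$. We also show that identifiability is $\forall\R$-complete.

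The algorithms rest on one structural fact: a mixture with linearly independent components is determined by its statistics, $O(k\log^3k)$ of its $nk$ parameters, and a short discrete string. Its proof bounds the singular values of Hadamard extensions using strong subadditivity of quantum entropy.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{The problem and our results}
A population is made up of $k$ hidden classes, and within each class the observable bits $X_1,\dots,X_n$ are independent. The model consists of the class frequencies $\pi_j$ and the conditional means $\mm_{ij}$. To \emph{identify} it is to recover these numbers from the distribution of the bits. To \emph{learn} it is to find any nearby distribution, and learning is \emph{proper} if the output is again a mixture of $k$ product distributions.

Gordon, Jahn, Mazaheri, Rabani and Schulman~\cite{GJMRS} showed that identification is possible at a cost of $(1/\zeta)^{O(k)}$, given $2k-1$ observables each of which separates every pair of classes by $\zeta$. They left two main questions. Can learning, for which no separation is assumed, be done at a similar cost? And which models are identifiable at all, even from perfect statistics?

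The difficulty without separation is the number of unknowns. Already for $n=\Theta(k)$ there are $\Theta(k^2)$ of them, and solving for them by general methods takes time exponential in $k^2$. We show that all but $\tilde O(k)$ of the unknowns can always be computed from the rest by linear algebra (Theorem~\ref{thm:compress}). This has three consequences.

\begin{enumerate}
\item \emph{A single algorithm identifies every identifiable model} (Theorem~\ref{thm:identify}). Suppose that all models within total variation distance $\tau$ of the true one have parameters within $\eps$ of it. Then we recover the parameters with sample and time complexity $(nk)^{k^{1+o(1)}}(1/\tau)^{k^{o(1)}}$. For the largest such $\tau$, any method needs $\Omega(1/\tau)$ samples to tell the model from its nearest rival. For separated models our bound recovers that of~\cite{GJMRS} up to a factor $k^{o(1)}$ in the exponents.
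\item \emph{From perfect statistics}, we find a model and decide whether it is unique in time $(nk)^{\tilde O(k)}$ (Theorem~\ref{thm:exact}).
\item \emph{Every mixture can be learned properly} with sample and time complexity $(nk/\eps)^{k^{1+o(1)}}$ (Theorem~\ref{thm:learn}). This answers the first question.
\end{enumerate}

Theorem~\ref{thm:lower} gives lower bounds. Under the randomized exponential time hypothesis (ETH), neither deciding identifiability nor proper learning is possible with exponent $o(k/\log k)$. Moreover, identifiability is complete for the universal theory of the reals. So the second question has an answer in terms of complexity: identifiability can be tested in time $(nk)^{\tilde O(k)}$, and no criterion for it can be checked in polynomial time unless $\mathrm P=\exists\R$. We also exhibit identifiable models that need $2^{2^{\Omega(k)}}$ samples, so the dependence on $\tau$ in (1) cannot be dropped.

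\subsection{Related work and motivation}
Feldman, O'Donnell and Servedio~\cite{FOS} gave a proper learner whose runtime has exponent $O(k^3)$. Chen and Moitra~\cite{CM} obtained runtime $k^{O(k^3)}(n/\eps)^{O(k^2)}$, with a hypothesis that may have more than $k$ components. When all the observables are identically distributed within each class, sample complexity $(k/\eps)^{O(k)}$ is attainable without separation; see Fan and Li~\cite{FL} and their references.

Several sufficient conditions for identifiability are known. They include separation~\cite{TMM}, genericity~\cite{AMR,BCO}, and the generalization of Kruskal's condition by Lovitz and Petrov~\cite{LP}, for which Sivan~\cite{Siv} recently gave a decomposition algorithm. Gordon and Schulman~\cite{GS} study the necessary condition that the Hadamard extension have full rank. In the causal applications that motivate~\cite{GJMRS}, the class is a confounder and the observables are its proxies. A proxy often responds to only one feature of the class, so it is desirable to have an algorithm that needs nothing beyond identifiability.

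From perfect statistics, finding a model is a worst-case tensor decomposition problem with sign constraints. Without those constraints, Bhargava and Shringi~\cite{BS}, improving on~\cite{BSV} and later work, solve it in time $2^{k^{O(1)}}$ times a polynomial in the dimensions. Their result covers all alphabet sizes and has a better dependence on $n$ than ours. Our concern is to make the exponent nearly linear in $k$.

Our lower bounds are in the spirit of Shitov's universality theorems for tensor rank and nonnegative matrix factorization~\cite{Shi1,Shi2}, which use large alphabets. Zubia and Jansen~\cite{ZJ} prove hardness results for identifiability of hidden Markov models.

\subsection{Our methods}
Arrange the statistics as a matrix, with a block $B$ of observables on one side and the remaining observables on the other. The algorithm of~\cite{GJMRS} uses the fact that, under separation, the column space of such a matrix contains all $k$ components restricted to $B$. In general some dimensions are missing. Our first ingredient is that, over any family of disjoint blocks, at most $2k\lg k$ dimensions are missing \emph{in total} (Theorem~\ref{thm:deficiency}). The statement is reminiscent of the splitting theorem of~\cite{LP}. The proof is Han's inequality for von Neumann entropy, and it loses only a constant factor in the singular values.

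The second ingredient is that a product vector lying in a known $k$-dimensional space is determined by $O(\log k)$ of its parameters. Revealing a parameter either cuts the dimension by a constant factor, or confirms a value that could have been read off by majority. Halving arguments of this kind underlie rank concentration~\cite{ASS} and the small covers of Diakonikolas and Kane~\cite{DK}.

We combine the two along a tree of blocks. Each dimension missing at a node is supplied by one component, and that component is described cheaply using the spaces already found at the children. The resulting procedure is a piecewise rational function of low degree in few real variables. We can therefore search over those variables by real algebraic methods, at a cost that is only polylogarithmic in the precision.

\subsection{Comparison with large alphabets}
The structural fact uses the small alphabet. With two observables taking $k$ values each, a generic model has $k^2-k$ free parameters left after its statistics are fixed. With bits, all $nk$ entries may vary together, as happens for $2k-2$ identically distributed bits. Our theorem says that, among models with linearly independent components, they nevertheless vary with only $\tilde O(k)$ degrees of freedom.

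\subsection{Organization}
Section~\ref{sec:prelim} states the upper bounds and collects tools. Section~\ref{sec:alg} gives the algorithm and the structural theorem. Section~\ref{sec:cond} proves the singular value bound, and Section~\ref{sec:analysis} completes the analysis. Section~\ref{sec:lower} contains the lower bounds, and Section~\ref{sec:disc} lists open problems.

\section{Results and preliminaries}\label{sec:prelim}

\subsection{The $k$-MixProd problem}
Let $n,k\ge2$. A \emph{model} is a pair $(\pi,\mm)$, where $\pi$ is a probability vector on $[k]$ and $\mm\in[0,1]^{n\times k}$. Its distribution is $P_{\pi,\mm}=\sum_j\pi_jP_j$, where $P_j$ is the product distribution on $\{0,1\}^n$ with mean $\mm_{*j}$. Its \emph{statistics} are the multilinear moments
\[
\gamma(\pi,\mm)(A)=\E\prod_{i\in A}X_i=\sum_j\pi_j\prod_{i\in A}\mm_{ij},\qquad A\subseteq[n].
\]
As in~\cite{GJMRS}, $\dm$ is the $L_\infty$ distance between models, minimized over relabelings of the classes. A model is \emph{identifiable} if every model with the same statistics is a relabeling of it. It is \emph{$(\eps,\tau)$-identifiable} if every model whose distribution is within total variation distance $\tau$ of its own is at distance $\dm<\eps$. By compactness, an identifiable model has such a $\tau>0$ for every $\eps>0$.

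The following algorithms are randomized and succeed with probability at least $0.9$. Each $k^{o(1)}$ stands for $2^{O(\sqrt{\log k}\,\log\log(2k))}$, and $\lg=\log_2$.

\begin{theorem}\label{thm:identify}
Let $0<\eps\le1/(2k)$ and $0<\tau<1$. Given $k$, $\tau$ and samples from an $(\eps,\tau)$-identifiable model, one can compute a model at distance $\dm<\eps$ from it, with sample and time complexity
\[
(nk)^{k^{1+o(1)}}\,(1/\tau)^{k^{o(1)}}.
\]
\end{theorem}

\begin{theorem}\label{thm:exact}
Suppose the statistics of a model are $b$-bit rationals that can be queried. In time $(nk)^{O(k\log^7k)}\poly(b)$ one can compute a model with these statistics, whose entries are real algebraic numbers, and decide whether it is identifiable.
\end{theorem}

\begin{theorem}\label{thm:learn}
Given samples from an arbitrary model, one can compute a mixture of $k$ product distributions within total variation distance $\eps$ of it, with sample and time complexity $(nk/\eps)^{k^{1+o(1)}}$.
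\end{theorem}

\subsection{Hadamard extensions and related definitions}
For $B\subseteq[n]$ and $\theta\in\R^B$, let
\[
\phi(\theta)=\Big(\prod_{i\in A}\theta_i\Big)_{A\subseteq B}=\bigotimes_{i\in B}(1,\theta_i)\in\R^{2^B}.
\]
The \emph{Hadamard extension} $\hset(\mm)$ has columns $\phi(\mm_{*j})$. We write $\mm[B]$ or $\theta[B]$ for the restriction to the rows in $B$. Norms are Euclidean or operator norms unless marked, and $\sigma_1\ge\sigma_2\ge\cdots$ are singular values, padded with zeros.

It is convenient to scale the means by $1/n$. Put
\[
\theta_j=\mm_{*j}/n,\qquad T(\pi,\mm)=\sum_j\pi_j\phi(\theta_j),\qquad \WW=\hset(\mm/n)\diag(\pi),\qquad \sigma=\sigma_k(\WW).
\]
We use the same notation for nonnegative weights that do not sum to $1$. We have $\sigma>0$ exactly when the weights are positive and the components are linearly independent.

Let $\phi_{\le d}(\theta)$ be $\phi(\theta)$ with the entries $|A|>d$ set to zero. For $\theta,\theta'\in[0,1/n]^B$,
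\begin{equation}\label{eq:phi}
1\le\|\phi(\theta)\|\le\sqrt2,\qquad
\|\phi(\theta)-\phi(\theta')\|\le2n\|\theta-\theta'\|_\infty,\qquad
\|\phi(\theta)-\phi_{\le d}(\theta)\|\le n^{-d/2}.
\end{equation}
These follow, respectively, from $(1+n^{-2})^n\le2$, from changing one coordinate at a time, and from $\sum_{t>d}n^tn^{-2t}\le n^{-d}$.

\begin{lemma}\label{lem:eliminate}
There are nonnegative weights $\pi'$, one of them zero, with $\|T(\pi',\mm)-T(\pi,\mm)\|\le\sqrt k\,\sigma$.
\end{lemma}
\begin{proof}
Scale a least right singular vector $c$ of $\WW$ so that $\|c\|_\infty=1$ and some entry is $-1$. Take $\pi'_j=\pi_j(1+c_j)$.
\end{proof}

\subsection{Multilinear moments}
The vector $T=T(\pi,\mm)$ is the expectation of $\phi(X/n)$. Given $\delta>0$, let $d$ be least with $n^{-d/2}\le\delta/2$, and let $\tilde T$ be the average of $\phi_{\le d}(X/n)$ over $O(\delta^{-2})$ samples. By~\eqref{eq:phi} and Chebyshev's inequality,
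\begin{equation}\label{eq:sample}
\|\tilde T-T\|\le\delta\quad\text{with probability at least }0.99.
\end{equation}
There are only $\poly(n/\delta)$ sets of size at most $d$.

Conversely, moments control total variation. A statement of this type appears in~\cite{CM}. We need a sharper one, which we get from a variant of Kergin interpolation~\cite{Ker}.

\begin{lemma}\label{lem:tv}
For product distributions $P_1,\dots,P_K$ with means $\mm_{*1},\dots,\mm_{*K}$, and $c\in\R^K$,
\[
\Big\|\sum_jc_jP_j\Big\|_1\le(5n)^{K}\max_{|A|<K}\Big|\sum_jc_j\prod_{i\in A}\mm_{ij}\Big|.
\]
In particular, with $\Gamma=(5n^2)^{2k}$, any two mixtures of at most $k$ components, normalized or not, satisfy $\|P_{\pi,\mm}-P_{\pi',\mm'}\|_1\le\Gamma\,\|T(\pi,\mm)-T(\pi',\mm')\|$.
\end{lemma}
\begin{proof}
The left side equals $\sum_jc_jF(\mm_{*j})$, where $F$ is the multilinear extension of the sign of $\sum_jc_jP_j$. So it suffices to prove the following. If $F$ is multilinear and $|F|\le1$ on $[0,1]^n$, then at any $K$ points of the cube $F$ agrees with a multilinear polynomial in the same variables, of degree less than $K$, whose coefficients have $L_1$ norm at most $(5n)^{K-1}$.

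For $K=1$ take a constant. Otherwise let $a$ be the last point, and telescope:
\[
F(x)=F(a)+\sum_i(x_i-a_i)F_i(x_1,\dots,x_{i-1}),
\]
where each $F_i$ is multilinear and $|F_i|\le2$. Replace each $F_i$ by its interpolant at the other $K-1$ points. The result is multilinear and agrees with $F$ at all $K$ points. Its coefficient norm is at most $1+4n(5n)^{K-2}\le(5n)^{K-1}$.
\end{proof}

\subsection{Computational tools}
We use three standard tools.

\emph{Random sketches}, as in~\cite{HMT}. Let $\GG$ be a standard Gaussian matrix with $r\le k$ columns. Fix a matrix $\UU$ with $r$ orthonormal columns and a matrix $\mathbf F$. With probability $1-O(k^{3/2}/\kappa)$,
\begin{equation}\label{eq:sketch}
\sigma_r(\UU^\tp\GG)\ge1/\kappa\qquad\text{and}\qquad\|\mathbf F\GG\|\le\kappa\|\mathbf F\|_F.
\end{equation}
Indeed, each column of $\UU^\tp\GG$ is at distance $|N(0,1)|$ from the span of the others, and $\E\|\mathbf F\GG\|_F^2=r\|\mathbf F\|_F^2$. We will invoke~\eqref{eq:sketch} $O(k^3)$ times, always with a fresh $\GG$. We fix $\kappa=\Theta(k^5)$ so that all invocations succeed with probability $0.99$. The algorithm reads only rows of $\GG$ indexed by sets of size at most $d$. It rounds these to rationals, changing $\GG$ by at most $1/(2\kappa)$ in norm, which at most doubles $\kappa$.

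\emph{Sign conditions}~\cite[Chapter 13]{BPR}. Given $p$ integer polynomials of degree at most $D$ in $s$ variables, one can list the sign vectors they take on $\R^s$, with a real algebraic point for each. There are $(pD)^{O(s)}$ of them, and the time is $(pD)^{O(s)}$ times a polynomial in the bit length.

\emph{Hypothesis selection}~\cite{DaK}. Suppose we have $M$ distributions that can be sampled and evaluated, one of which is within $\eps$ of an unknown distribution in total variation. With $\poly(M/\eps)$ samples and time one can find, with probability $0.99$, one that is within $O(\eps)$.

\section{The algorithm}\label{sec:alg}

\subsection{Reducing the number of unknowns}
The core algorithm takes \emph{advice}, consisting of some discrete choices and some real numbers. In Section~\ref{sec:analysis} we remove the advice by searching for it.

For $B\subseteq[n]$, let $\WW_{-B}=\hset(\mm[[n]\setminus B]/n)\diag(\pi)$. Write $T$ as a matrix whose rows are indexed by subsets of $B$ and whose columns are indexed by subsets of $[n]\setminus B$. This matrix is
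\begin{equation}\label{eq:flatten}
\CC_B=\hset(\mm[B]/n)\,\WW_{-B}^\tp.
\end{equation}
Let $\tilde\CC_B$ be formed in the same way from $\tilde T$. If $\WW_{-B}$ has rank $k-e$, then the columns of $\CC_B$ and $e$ suitable vectors $\phi(\theta_j[B])$ span a space containing all the $\phi(\theta_j[B])$.

To locate a product vector in such a space we use the following operators. For $i\in B$, split $u\in\R^{2^B}$ into $u^0=(u_A)_{A\not\ni i}$ and $u^1=(u_{A\cup\{i\}})_{A\not\ni i}$, and put
\[
D_{i,a}u=u^1-au^0.
\]
Then $D_{i,a}\phi(\theta)=(\theta_i-a)\phi(\theta[B\setminus\{i\}])$, and $\|D_{i,a}\|\le2$ for $a\in[0,1]$.

If $D_{i,a}$ nearly vanishes on most of a subspace $L$, then $a$ can be read off from $L$. We need to do this by rational operations, so we use the diagonal entries from the Lanczos process in place of eigenvalues.

\begin{definition}[Median value]\label{def:med}
Let $L\subseteq\R^{2^B}$ have basis $u_1,\dots,u_\ell$, and let $i\in B$. Let $\UU_0,\UU_1$ have columns $u_t^0,u_t^1$, and let $\mathbf J$ be the adjacency matrix of the path on $[\ell]$. For $y>0$ put
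\[
\mathbf A_y=\tfrac12(\UU_0^\tp\UU_1+\UU_1^\tp\UU_0)+y\mathbf J,\qquad
\mathbf B_y=\UU_0^\tp\UU_0+y\mathbf I,\qquad
\mathbf M_y=\mathbf B_y^{-1}\mathbf A_y.
\]
Let $w_1,\dots,w_\ell$ be the Gram--Schmidt orthogonalization of $\mathbf e_1,\mathbf M_y\mathbf e_1,\dots,\mathbf M_y^{\ell-1}\mathbf e_1$ with respect to $\mathbf B_y$, without normalization. Then $\med_i(L)$ is the limit as $y\downarrow0$ of the lower median of the numbers
\[
\alpha_t(y)=\frac{w_t^\tp\mathbf A_yw_t}{w_t^\tp\mathbf B_yw_t},\qquad t\text{ odd}.
\]
We set $\med_i(\{0\})=0$.
\end{definition}

As $y\to\infty$ we have $\mathbf M_y\to\mathbf J$, for which $\mathbf e_1$ is a cyclic vector. So the vectors being orthogonalized are independent for all but finitely many $y$. Each $\alpha_t$ is a rational function of $y$, so the limit exists in $[-\infty,\infty]$. It may depend on the basis, and any basis will do.

The algorithm has an integer parameter $f$ with $2\le f\le k$. Put
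\begin{equation}\label{eq:params}
q=\lfloor\log_{4/3}k\rfloor+1,\quad
h=\lceil\log_f(4k\lg k+1)\rceil,\quad
s=q\lceil2fhk\lg k+k\rceil,\quad
\Lambda=q^{h+1}.
\end{equation}

\begin{algorithm}
\caption{Reconstructs $\mm$ from approximate statistics and advice.}\label{alg:main}
\textbf{Input:} a vector $\tilde T$ supported on sets of size at most $d$, where $d\ge1$.
\begin{enumerate}
\item Read from the advice a partition of $[n]$ into at most $4k\lg k+1$ intervals. Make these the leaves of a tree with at most $f$ children per node and all leaves at depth $h$. Identify each node with the union of its leaves.
\item For each leaf $B$ with $|B|=1$, set $L_B\gets\R^{2^B}$.
\item For every other node $B$, from the bottom up:
\begin{enumerate}
\item Read an integer $e\le k$, which is $0$ if $B$ is a leaf.
\item Repeat $e$ times: call \textsc{Decode}$(L_{B'})$ for each child $B'$, and concatenate the results into a point $\hat\theta\in[0,1/n]^B$.
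\item Draw $\GG$ with $k-e$ columns. Let $L_B$ be the span of the columns of $\tilde\CC_B\GG$ and the $e$ vectors $\phi_{\le d}(\hat\theta)$.
\end{enumerate}
\item Call \textsc{Decode} $k$ times on the space at the root. Output the matrix $\hat\mm$ whose columns are $n$ times the results.
\end{enumerate}
\smallskip
\textsc{Decode}$(L)$, for $L\subseteq\R^{2^B}$: read a list of fewer than $q$ triples $(i,a,r)\in B\times\R\times[k]$. For each in turn, draw $\GG$ with $r$ columns and set
$L\gets\{u\in L:\GG^\tp D_{i,a}u=0\}$, working on a local copy of $L$.
Return $(\med_i(L))_{i\in B}$, with each entry clipped to $[0,1/n]$.
\end{algorithm}

Our structural theorem says that good advice exists and is short.

\begin{theorem}\label{thm:compress}
Let $\mm\in[0,1]^{n\times k}$, let $\pi$ be nonnegative weights with $\sigma>0$, and let $0\le\eta\le1$. Suppose that $\|\tilde T-T\|\le\eta\sigma$, and that $d\ge n$ or $n^{-d/2}\le\eta$. Fix numbers $\bar\theta_{ij}\in[0,1/n]$ with $|\bar\theta_{ij}-\mm_{ij}/n|\le\eta$.

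With probability at least $0.99$ over the random matrices, there is advice consisting of $O(s\log(nk))$ bits and at most $s$ of the numbers $\bar\theta_{ij}$ on which Algorithm~\ref{alg:main} outputs $\hat\mm$ with
\[
\max_{i,j}|\hat\mm_{ij}-\mm_{ij}|\le(nk)^{O(1)}\,\eta^{1/\Lambda}.
\]
\end{theorem}

We use two settings. With perfect statistics we take $\eta=0$ and $f=2$. The output is then exact, and $s=O(k\log^3k)$. With noisy statistics we take $f=\lceil2^{\sqrt{\lg k}}\rceil$, so that $s=k^{1+o(1)}$ and $\Lambda=k^{o(1)}$.

\subsection{Annotated steps of the algorithm}
The invariant is that $L_B$ has dimension at most $k$ and nearly contains every $\phi(\theta_j[B])$.
\begin{itemize}
\item Step 1: Theorem~\ref{thm:deficiency} provides a partition in which each interval is a single row or has no missing dimensions. The height of the tree does not depend on $n$.
\item Step 3(a): $e$ is the number of missing dimensions. By Theorem~\ref{thm:deficiency} these numbers sum to at most $2k\lg k$ on each level.
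\item Steps 3(b) and 4: Lemmas~\ref{lem:median} and~\ref{lem:decode} show that suitable advice makes \textsc{Decode} return any desired component.
\item Step 3(c): Lemma~\ref{lem:complete} shows that $e$ well chosen components restore the invariant.
\end{itemize}

\section{The singular value bound}\label{sec:cond}

Assume $\sigma>0$. The \emph{deficiency} of $B\subseteq[n]$ is
\[
e(B)=\#\{r\in[k]:\sigma_r(\WW_{-B})<\sigma/3\}.
\]

\begin{theorem}\label{thm:deficiency}
For pairwise disjoint $B_1,\dots,B_p\subseteq[n]$, we have $\sum_te(B_t)\le2k\lg k$.
\end{theorem}

The order $k\lg k$ is attained. If the components are the $k=2^n$ point masses on $\{0,1\}^n$, each of the $\lg k$ single rows has deficiency at least $k/2$.

\begin{proof}
Let $\Pi$ be the orthogonal projection of $(\R^2)^{\otimes n}$ onto the column space of $\WW$, and let $\rho=\Pi/k$. For $A\subseteq[n]$ let $\rho_A$ be the partial trace of $\rho$ over the factors outside $A$, and let $S(A)=-\operatorname{tr}(\rho_A\ln\rho_A)$. Then $S([n])=\ln k$ and $S(\emptyset)=0$.

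We have $\sigma^2\Pi\preceq\WW\WW^\tp=\sum_j\pi_j^2\phi(\theta_j)\phi(\theta_j)^\tp$. Take the partial trace over a block $B$. Since the $\phi(\theta_j)$ are product vectors and $\|\phi(\theta_j[B])\|^2\le2$, this gives
\[
\rho_{[n]\setminus B}\preceq\frac{2}{k\sigma^2}\,\WW_{-B}\WW_{-B}^\tp.
\]
In particular every $\rho_A$ has rank at most $k$, so $S(A)\le\ln k$.

Write the $k$ largest eigenvalues of $\rho_{[n]\setminus B}$ as $y_1/k,\dots,y_k/k$. The $y_r$ sum to $k$, and at least $e(B)$ of them are below $2/9$. The function $y\ln y-y+1$ is nonnegative, and it exceeds $0.4$ on $[0,1/4]$. Hence
\begin{equation}\label{eq:entropy}
S([n])-S([n]\setminus B)=\frac1k\sum_{r=1}^k(y_r\ln y_r-y_r+1)\ge\frac{0.4\,e(B)}{k}.
\end{equation}

Strong subadditivity~\cite{LR} states that $S(A'\cup B)-S(A')\le S(A\cup B)-S(A)$ whenever $A\subseteq A'$ and $A'\cap B=\emptyset$. Apply it with $B=B_t$, $A=B_1\cup\dots\cup B_{t-1}$ and $A'=[n]\setminus B_t$, and sum over $t$. The right sides telescope, so
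\[
\sum_t\big(S([n])-S([n]\setminus B_t)\big)\le S(B_1\cup\dots\cup B_p)\le\ln k.
\]
With~\eqref{eq:entropy} we get $\sum_te(B_t)\le2.5\,k\ln k\le2k\lg k$.
\end{proof}

\section{Analysis of the algorithm}\label{sec:analysis}

\subsection{Good advice exists}
We construct the advice while revealing the random matrices one at a time. Each use of~\eqref{eq:sketch} involves matrices $\UU,\mathbf F$ that are fixed before the relevant $\GG$ is revealed. We assume that all these uses succeed.

\begin{lemma}\label{lem:median}
Let $\dim L=\ell\ge1$, $a\in[0,1]$ and $0\le\xi\le1/3$. If fewer than $\ell/4$ singular values of $D_{i,a}|_L$ exceed $\xi$, then $|\med_i(L)-a|\le3\xi$.
\end{lemma}
\begin{proof}
There is a subspace $K\subseteq L$ of codimension less than $\ell/4$ on which $\|u^1-au^0\|\le\xi\|u\|$. For $u\in K$ we have $\|u\|\le\|u^0\|+\|u^1\|\le2\|u^0\|+\xi\|u\|$, so $\|u^0\|\ge\|u\|/3$. Thus every nonzero $u\in K$ satisfies
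\[
\left|\frac{\langle u^0,u^1\rangle}{\|u^0\|^2}-a\right|\le3\xi.
\]
Identify $L$ with $\R^\ell$ through its basis, and fix $\xi'>3\xi$. For all small $y>0$, the quotient $w^\tp\mathbf A_yw/w^\tp\mathbf B_yw$ then lies in $[a-\xi',a+\xi']$ throughout $K\setminus\{0\}$.

The vectors $w_t$ are $\mathbf B_y$-orthogonal. Also $\mathbf M_yw_t$ lies in the span of $w_1,\dots,w_{t+1}$, so $w_{t'}^\tp\mathbf A_yw_t=0$ for $t'\ge t+2$. The $w_t$ with $t$ odd are therefore orthogonal for both forms. If at least $\ell/4$ of them had $\alpha_t>a+\xi'$, the quotient would exceed $a+\xi'$ on their whole span. That span would meet $K$ nontrivially, a contradiction. Likewise fewer than $\ell/4$ of them have $\alpha_t<a-\xi'$.

There are $\lceil\ell/2\rceil$ odd indices, so the median is within $\xi'$ of $a$. Let $y\downarrow0$ and then $\xi'\downarrow3\xi$.
\end{proof}

\begin{lemma}\label{lem:decode}
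Let $L\subseteq\R^{2^B}$ have dimension at most $k$. Let $\theta,\bar\theta\in[0,1/n]^B$ satisfy $\dist(\phi(\theta),L)\le\nu$ and $\|\theta-\bar\theta\|_\infty\le\nu$. There is a list of fewer than $q$ triples of the form $(i,\bar\theta_i,r)$ on which \textsc{Decode}$(L)$ returns a point within $40\kappa^2\nu^{1/q}$ of $\theta$ in $L_\infty$.
\end{lemma}
\begin{proof}
Put $\xi=10\kappa^2\nu^{1/q}$. If $\xi>1/3$, any output will do. Otherwise start from $L_0=L$. Given $L_t\ne0$, look for an $i$ such that the number $r$ of singular values of $D=D_{i,\bar\theta_i}|_{L_t}$ exceeding $\xi$ is at least $\frac14\dim L_t$. If there is one, append $(i,\bar\theta_i,r)$ to the list, and let $L_{t+1}$ be the resulting space. If there is none, stop.

Let $u$ be the projection of $\phi(\theta)$ onto $L_t$. Apply~\eqref{eq:sketch} with $\UU$ the top $r$ left singular vectors of $D$ and $\mathbf F=(Du)^\tp$. All $r$ singular values of $\GG^\tp D$ then exceed $\xi/\kappa$. Hence
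\[
\dim L_{t+1}=\dim L_t-r\le\tfrac34\dim L_t.
\]

We claim that $\dist(\phi(\theta),L_t)<1$ for all $t\le q$ that are reached. If $\nu=0$, then $\phi(\theta)$ lies in every $L_t$. If $\nu>0$, suppose the distance is at most $\nu_t$, where $\nu_t\ge\nu$. Then $\|Du\|\le2\nu_t+2\nu\le4\nu_t$, so $\dist(u,L_{t+1})\le4\kappa^2\nu_t/\xi$. We may therefore take $\nu_{t+1}=5\kappa^2\nu_t/\xi$. This gives $\nu_t=2^{-t}\nu^{1-t/q}<1$, as claimed.

Since $\|\phi(\theta)\|\ge1$, none of these spaces is zero. Since $(3/4)^qk<1$, the construction stops after fewer than $q$ steps. At that point Lemma~\ref{lem:median} applies to every $i\in B$, and the error is at most $3\xi+\nu\le4\xi$. Clipping does not increase it.
\end{proof}

The next lemma uses a barycentric spanner, a device also used in~\cite{CM}.

\begin{lemma}\label{lem:complete}
Suppose $\|\tilde T-T\|\le\eta\sigma$, and let $\GG$ have $k-e(B)$ columns. There is a set $J\subseteq[k]$ of size $e(B)$ with the following property. For every $j\in[k]$ there are coefficients $|\beta_l|\le1$ such that
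\[
\phi(\theta_j[B])-\sum_{l\in J}\beta_l\,\phi(\theta_l[B])
\]
is within $6k\kappa^2\eta$ of the column space of $\tilde\CC_B\GG$.
\end{lemma}
\begin{proof}
Let $r=k-e(B)$. If $r=0$, take $J=[k]$. Otherwise apply~\eqref{eq:sketch} with $\UU$ the top $r$ left singular vectors of $\WW_{-B}$ and $\mathbf F=\tilde\CC_B-\CC_B$. The $k\times r$ matrix $\mathbf Y=\WW_{-B}^\tp\GG$ has $\sigma_r(\mathbf Y)\ge\sigma/(3\kappa)$. Let $V$ be its column space.

Each $c\in V$ equals $\mathbf Yz$ with $\|z\|\le3\kappa\|c\|/\sigma$. By~\eqref{eq:flatten}, $\hset(\mm[B]/n)c=\CC_B\GG z$. This is within $3\kappa^2\eta\|c\|$ of $\tilde\CC_B\GG z$.

The images of the unit vectors span $\R^k/V$, which has dimension $e(B)$. Let $J$ index a basis of largest volume among them. By Cramer's rule, $c=\mathbf e_j-\sum_{l\in J}\beta_l\mathbf e_l\in V$ for some $|\beta_l|\le1$. Since $\|c\|\le2k$, the lemma follows.
\end{proof}

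\begin{proof}[Proof of Theorem~\ref{thm:compress}]
Scan the rows in order, closing the current interval as soon as its deficiency is positive. By Theorem~\ref{thm:deficiency}, at most $2k\lg k$ intervals are closed. Split the last row off each closed interval. This gives at most $4k\lg k+1$ nonempty intervals, each a single row or of deficiency zero. Use them in Step~1.

At each node in Step~3, use $e=e(B)$. In Step~3(b), use Lemma~\ref{lem:decode} to approximate $\theta_l[B]$ for each $l$ in the set $J$ of Lemma~\ref{lem:complete}. In Step~4, use it to approximate every $\theta_j$.

The nodes of one level are disjoint. By Theorem~\ref{thm:deficiency}, there are at most $2fhk\lg k+k$ calls to \textsc{Decode}, and so at most $s$ triples. The partition, the numbers $e$ and the discrete parts of the triples take $O(s\log(nk))$ bits. The number of sketches is $O(s)=O(k^3)$.

Suppose $\eta_t\ge\eta$ bounds $\dist(\phi(\theta_j[B]),L_B)$ for all $j$ and all nodes $B$ of height $t$. By Lemmas~\ref{lem:decode} and~\ref{lem:complete} and~\eqref{eq:phi}, we may take
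\[
\eta_0=K\eta,\qquad\eta_{t+1}=K\eta+K\eta_t^{1/q},
\]
for some $K=(nk)^{O(1)}$. Since $q\ge2$, induction gives $\eta_t\le(2K)^2\eta^{1/q^t}$. One more application of Lemma~\ref{lem:decode}, at the root, gives the stated error.
\end{proof}

\subsection{Searching for the advice}
The discrete advice takes $(nk)^{O(s)}$ values, and we try them all. For the real advice we use the following notion.

A computation on real inputs has \emph{width $D$ and depth $t$} if it holds at most $D$ real registers and proceeds in $t$ rounds. In a round it reads the signs of at most $D$ polynomials in the registers. It then either rejects, or overwrites the registers by ratios of polynomials with nonzero denominators. The polynomials may depend on the signs read so far. They have degree at most $D$ and integer coefficients of at most $Z$ bits, and can be evaluated at a rational point in time polynomial in $Z$ and the length of the point.

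\begin{lemma}\label{lem:search}
For such a computation with $s'$ inputs, in time $D^{O(s't^2)}\poly(Z)$ one can decide whether some input is accepted, and if so compute the output on one accepted input.
\end{lemma}
\begin{proof}
Maintain the list of sign histories that occur for some input. Given a history, the registers are fixed rational functions of the inputs. A round multiplies their degree by $D^{O(1)}$. So they have degree $D^{O(t)}$ and coefficients of $D^{O(t)}\poly(Z)$ bits, and they can be computed by interpolation.

To extend a history by one round, list the sign vectors of the $O(Dt)$ numerators and denominators tested up to and including that round. Keep those that agree with the history. Each history has $D^{O(s't)}$ extensions, and each extension comes with a sample point.
\end{proof}

\begin{lemma}\label{lem:depth}
Fix the discrete advice and the random matrices. As a function of the real advice, Algorithm~\ref{alg:main} has width $\poly(nk)$ and depth $O(\log^2k)$. The parameter $Z$ is polynomial in $nk$, in the number of sets of size at most $d$, and in the bit length of $\tilde T$ and the random matrices.
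\end{lemma}
\begin{proof}
The registers hold the advice, the decoded points, and the coefficients of a basis of each current subspace in terms of the at most $k$ generators of its $L_B$. Vectors of length $2^{|B|}$ are never held in registers. They enter only through inner products, which are polynomials of degree $\poly(nk)$ in the registers.

Let $\mathbf M$ have at most $k$ columns. Its rank is determined by which coefficients of the characteristic polynomial of $\mathbf M^\tp\mathbf M$ vanish. The ranks of the initial segments of its columns select a column basis. Cramer's rule, applied to the normal equations, then gives a basis of the kernel. Thus each triple is processed in $O(1)$ rounds.

By the determinantal formula for Gram--Schmidt, each $\alpha_t(y)$ is a rational function of degree $\poly(k)$ in $y$ and the inner products. The order of the $\alpha_t$ for small $y$, and the limit of the median, are determined by lowest nonzero coefficients in $y$. So $\med_i$ takes $O(1)$ rounds too.

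All calls to \textsc{Decode} on one level run in parallel. The depth is $O(hq)=O(\log^2k)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:identify}]
We first show that $\sigma>\sigma_0:=\tau/(\sqrt k\,\Gamma)$. If not, Lemmas~\ref{lem:eliminate} and~\ref{lem:tv} give a measure with $k-1$ components within $L_1$ distance $\tau$ of $P_{\pi,\mm}$. After normalization it is within total variation distance $\tau$. Add a component of weight zero whose mean is either all zeros or all ones. The first rows of the two resulting models have sums that differ by $1$, so their distance is $\dm\ge1/k\ge2\eps$. They cannot both be at distance less than $\eps$ from $(\pi,\mm)$, a contradiction.

Use the noisy setting of $f$. Put $\beta=\tau/(2\Gamma)$, $\eta=(\beta/nk)^{C\Lambda}$ for a large constant $C$, and $\delta=\eta\sigma_0$. Obtain $\tilde T$ as in~\eqref{eq:sample}. Give Algorithm~\ref{alg:main} $k$ further real inputs $\hat\pi$, and accept if $\hat\pi$ is a probability vector and
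\[
\|T(\hat\pi,\hat\mm)-\tilde T\|^2\le\beta^2.
\]
The left side is a polynomial of degree $O(n)$, which can be evaluated using $\langle\phi(\theta),\phi(\theta')\rangle=\prod_i(1+\theta_i\theta_i')$. By Theorem~\ref{thm:compress} and~\eqref{eq:phi}, some advice is accepted with $\hat\pi=\pi$. So Lemmas~\ref{lem:search} and~\ref{lem:depth} find an accepted model.

Round it to a rational model whose vector $T$ is within $2\beta$ of the true one. By Lemma~\ref{lem:tv} its distribution is within total variation distance $\tau$ of $P_{\pi,\mm}$. It is therefore at distance $\dm<\eps$.

The number of samples is $O(\delta^{-2})=(n^k/\tau)^{O(\Lambda)}$. The time is $(nk)^{O(s\log^4k)}\poly(1/\delta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Call a mixture with $k'\le k$ components \emph{reduced} if its weights are positive and its Hadamard extension has rank $k'$. By Lemma~\ref{lem:eliminate} with $\sigma=0$, any other mixture has the same statistics as a reduced one with fewer components. If a mixture with fewer than $k$ components fits the statistics, then no model with these statistics is identifiable, since a component of weight zero can be added anywhere.

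So it suffices to find a reduced mixture that fits the statistics with $k'$ as small as possible, and, if $k'=k$, to decide whether there are two that are not relabelings of each other. The case $k'=1$ is checked directly.

Let $(\pi,\mm)$ be reduced, with $k'\ge2$. While more than $2k\lg k$ rows remain, Theorem~\ref{thm:deficiency} shows that some row can be deleted without lowering the rank. So $\hset(\mm[S])$ has rank $k'$ for some $S$ of size $\min(n,\lfloor2k\lg k\rfloor)$. We try all $k'$ and all $S$ of this size.

Run Algorithm~\ref{alg:main} on the rows in $S$, with $k'$ components, $f=2$, $d=|S|$ and exact statistics. Then reject unless $\mathbf H=\hset(\hat\mm[S])$ has rank $k'$. As in~\cite{GJMRS}, solve for the other parameters from
\[
\mathbf H\hat\pi=(\gamma(A))_{A\subseteq S},\qquad
\mathbf H\diag(\hat\pi)\,\hat\mm_{i*}^\tp=(\gamma(A\cup\{i\}))_{A\subseteq S}\quad(i\notin S),
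\]
using least squares and rejecting unless $\hat\pi>0$. Accept if all entries of $\hat\mm$ lie in $[0,1]$ and the squared errors on the moments of order less than $2k$ sum to zero. These steps add $O(1)$ rounds.

By Lemma~\ref{lem:tv}, every accepted output has the given statistics. By Theorem~\ref{thm:compress} with $\eta=0$, any fixed reduced mixture with these statistics is an accepted output with probability $0.99$. For uniqueness, run two copies side by side, and accept if both accept and some column of the first output is not a column of the second. For reduced mixtures the columns determine the weights, so this is the right test.

We have $s=O(k\log^3k)$ and $Z=(nk)^{O(k\log k)}\poly(b)$. Lemmas~\ref{lem:search} and~\ref{lem:depth} give the time bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:learn}]
It suffices to achieve error $O(\eps)$ for small $\eps$. Use the noisy setting of $f$. Put $\eta=(\eps/nk)^{C\Lambda}$, with $C$ large enough that the error in Theorem~\ref{thm:compress} is at most $\eps/n$. Obtain $\tilde T$ as in~\eqref{eq:sample} with $\delta=\eps(\eta/2k)^k/\Gamma$.

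The true $\sigma$ may be tiny, so for the analysis we first remove components. Keep a current mixture and a bound $\delta'$ on the distance from its vector $T$ to $\tilde T$. Start with the true model and $\delta'=\delta$. While there are at least two components and the current $\sigma$ satisfies $\eta\sigma<\delta'$, delete a component by Lemma~\ref{lem:eliminate}. This moves $T$ by at most $\sqrt k\,\delta'/\eta$, so we may replace $\delta'$ by $(2k/\eta)\delta'$.

After fewer than $k$ steps we reach $(\pi',\mm')$ with $\delta'\le\eps/\Gamma$. By Lemma~\ref{lem:tv} it is within $L_1$ distance $2\eps$ of the true distribution. It either has one component or satisfies the hypothesis of Theorem~\ref{thm:compress}.

The learner forms a list of candidates. The first is the product distribution with the empirical means. For each $2\le k'\le k$, it runs Algorithm~\ref{alg:main} on all advice whose real numbers are multiples of $\eta$ in $[0,1/n]$. It pairs each output with every point of an $\eps$-net, in $L_1$, of the probability vectors on $[k']$. The list has $(nk/\eps)^{O(s\Lambda)}$ members and is computed in time of the same form.

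Product distributions whose means differ by at most $\eps/n$ in each coordinate are within total variation distance $\eps$. So, by Theorem~\ref{thm:compress}, some candidate is within $O(\eps)$ of the truth. Hypothesis selection completes the proof, since $s\Lambda=k^{1+o(1)}$.
\end{proof}

\section{Lower bounds}\label{sec:lower}

A \emph{mixture of subcubes} is a model with all $\mm_{ij}\in\{0,\frac12,1\}$. Its rivals may still be arbitrary models. The class $\forall\R$ consists of the problems that reduce in polynomial time to deciding universal sentences over the reals; it contains coNP.

\begin{theorem}\label{thm:lower}
\begin{enumerate}
\item Deciding whether a given rational model is identifiable is $\forall\R$-complete, even for mixtures of subcubes with $n=O(k)$. Under randomized ETH it cannot be done in time $2^{o(k)}$.
\item Under randomized ETH, no algorithm properly learns mixtures of $k$ product distributions on $O(k)$ bits, to error $k^{-6}$, in time $2^{o(k)}$.
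\item For infinitely many $k$ there is an identifiable mixture of $k$ subcubes that has a rival at distance $\dm\ge1/6$ and total variation distance $2^{-2^{\Omega(k)}}$.
\end{enumerate}
\end{theorem}

All three parts use one construction. Let $\Sigma$ be a system of equations of the forms
\[
x=1,\qquad x=z,\qquad x+y=z,\qquad xy=z,
\]
in variables ranging over $[0,4]$. Give each occurrence of a variable its own copy, and chain the copies by equations $x=z$. After this linear increase in size, each variable occurs at most three times and the variables in each equation are distinct.

We regard points of the hypercube as sets of coordinates. We define a measure $\mu$ and a family of subcubes that cover its support.

\emph{Variables.} Each variable $x$ has a coordinate $c_x$ and two sets of coordinates $A_x$ and $\bar A_x$, both containing $c_x$. The \emph{variable faces} are $2^{A_x}$ and $2^{\bar A_x}$. Set $\mu(\{c_x\})=4$.

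\emph{Equations.} Each equation $E$ has a coordinate $c_E$.
\begin{itemize}
\item For $x=1$, put $c_E$ in $A_x$, and set $\mu(\{c_E\})=1$.
\item For $x+y=z$, put $c_E$ in $A_x$, $A_y$ and $\bar A_z$, and set $\mu(\{c_E\})=4$. For $x=z$ do the same without $y$.
\item For $xy=z$, put $c_E$ in $A_x,\bar A_x,A_y,\bar A_y$ and $\bar A_z$. Put a new coordinate $c'_E$ in $\bar A_x$ and a new coordinate $c''_E$ in $\bar A_y$. The points
\[
\{c_E\},\quad\{c_E,c'_E\},\quad\{c_E,c''_E\},\quad\{c_E,c'_E,c''_E\}
\]
form the \emph{square} of $E$. Give them masses $12,4,4,1$.
\end{itemize}

\emph{Slack.} Each remaining point $v$ of a variable face gets mass $4$ times the number of variable faces containing it. We call $\{v\}$ a \emph{slack face}.

An assignment $u$ of values in $[0,4]$ to the variables gives each face a \emph{level}. The levels of $2^{A_x}$ and $2^{\bar A_x}$ are $u_x$ and $4-u_x$. The level of a slack face $\{v\}$ is $\mu(v)$ minus the levels of the variable faces containing $v$, which is nonnegative.

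\emph{Lids.} Each variable face or slack face $F$ has a new coordinate $z_F$ and a \emph{lid} $F'=\{v\cup\{z_F\}:v\in F\}$. Each point of $F'$ gets mass $t_F$. Here $t_F$ is the level of $F$ at $u=0$ if that level is positive, and $t_F=1$ otherwise.

Let $Q_1,\dots,Q_k$ be the subcubes $F\cup F'$ together with the squares. Since $|A_x|,|\bar A_x|\le7$, the numbers $k$, $n$ and $\|\mu\|_1$ are all $\Theta(|\Sigma|)$.

An assignment $u$ defines a product measure on each $Q_j$. On $F\cup F'$ it gives each point of $F$ the level of $F$, and each point of $F'$ mass $t_F$. On the square of $xy=z$ it gives masses $u_xu_y,u_x,u_y,1$ to the four points in the order listed. Let $\mu_u$ be the sum of these $k$ measures.

\begin{lemma}\label{lem:gadget}
The distance $\|\mu_u-\mu\|_1$ is the sum of the absolute errors of $u$ in the equations of $\Sigma$. Up to order, the representations of $\mu$ as a sum of $k$ nonnegative product measures are exactly those defined by the solutions $u$ of $\Sigma$.
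\end{lemma}
\begin{proof}
By construction $\mu_u$ and $\mu$ agree except at the points $\{c_E\}$. There the difference is the error in $E$. For example, for $xy=z$ it is $u_xu_y+4+4+(4-u_z)-12$.

Choose a point $p_j\in Q_j$: any point of the lid, or the point $\{c_E,c'_E,c''_E\}$ of a square. Only one of the subcubes uses the coordinate $z_F$, and only one uses both $c'_E$ and $c''_E$. Hence $p_j$ lies in no other subcube, and every neighbor of $p_j$ in the support of $\mu$ lies in $Q_j$.

In any representation of $\mu$, some component is positive at $p_j$. Its support is a subcube inside the support of $\mu$, so it lies in $Q_j$. These components are distinct, so there is exactly one for each $Q_j$.

The component on $F\cup F'$ equals $t_F$ on the lid. Being a product measure, it is constant on $F$. Let $u_x$ be this constant for $F=2^{A_x}$. The mass at $\{c_x\}$ forces the constant for $2^{\bar A_x}$ to be $4-u_x$, so $u_x\in[0,4]$. The levels of the slack faces are then forced. The component on a square must have masses $u_x,u_y,1$ at its last three points, and hence $u_xu_y$ at the first. So the representation is the one defined by $u$, and $u$ solves $\Sigma$ by the first claim.
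\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(1) A model with a zero weight or a repeated column is not identifiable. Any other model fails to be identifiable exactly when some model $(\pi',\mm')$ has the same vector $T$ and omits one of the pairs $(\pi_j,\mm_{*j})$. The squared distance between the two vectors $T$ has a formula of polynomial size, by the product formula for $\langle\phi(\theta),\phi(\theta')\rangle$. So the problem is in $\forall\R$.

If $u=0$ solves $\Sigma$, it defines a mixture of subcubes with distribution $\mu/\|\mu\|_1$. By Lemma~\ref{lem:gadget}, this model is identifiable if and only if $\Sigma$ has no other solution.

It is $\exists\R$-complete to decide whether equations of the forms $x=1$, $x+y=z$ and $xy=1$ have a solution with all variables in $[\frac12,2]$~\cite{AAM}. Given such a system, replace the constant $1$ by a new variable $w$ with $w\cdot w=w$. Impose $w\le2x\le4w$ on each original variable, using additions and auxiliary variables in $[0,4]$. If $w=0$, all variables vanish. There is a solution with $w=1$ exactly when the original system is solvable. This proves $\forall\R$-hardness.

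Under randomized ETH, 1-in-3-SAT with $\ell$ clauses cannot be solved in time $2^{o(\ell)}$. This follows from the sparsification lemma~\cite{IPZ} and the linear-size reduction from 3-SAT~\cite{Sch}. Given an instance, impose $w\cdot w=w$, and $x\cdot x=x$ and $x+x'=w$ for each Boolean variable, where $x'$ stands for the negation of $x$. Require the literals of each clause to sum to $w$. There is a nonzero solution exactly when the instance is satisfiable, and $k=O(\ell)$.

(2) Add the equation $w=1$ to the last system. If the instance is satisfiable, $\mu/\|\mu\|_1$ is a mixture of $k$ product distributions. It is explicit and has $O(k)$ points in its support, so we can sample it and run the learner. Scale the output to a measure $\nu$ of the same total mass as $\mu$. Then $\beta:=\|\nu-\mu\|_1=O(k^{-5})$.

For each $j$, some component $\nu_j$ has mass at least $1/(2k)$ at $p_j$. The neighbors of $p_j$ outside $Q_j$ have total $\nu$-mass at most $\beta$. So the probabilities with which $\nu_j$ flips the coordinates fixed on $Q_j$ sum to at most $2k\beta$. Thus $\nu_j$ has mass $O(k^2\beta)$ outside $Q_j$, and for large $k$ the $\nu_j$ are distinct components.

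Restrict each $\nu_j$ to $Q_j$. The restrictions are product measures whose sum is within $O(k^3\beta)=O(k^{-2})$ of $\mu$. The deductions about variable faces and squares in the proof of Lemma~\ref{lem:gadget} involve bounded masses, and divide only by masses that are at least $1/2$. So they now hold up to $O(k^{-2})$, and yield an assignment with error $O(k^{-2})$ in each equation. Copies of a variable then agree up to $O(1/k)$. Rounding to the nearest integers gives a satisfying assignment, which we can verify.

(3) Take the system $x_{t+1}=x_t\cdot x_t$ for $0\le t<\ell$, together with $x_\ell+x_\ell=x_\ell$. Its only solution is zero, so it gives an identifiable mixture of $k=\Theta(\ell)$ subcubes. The assignment $x_t=2^{-2^t}$ has total error $2^{-2^\ell}$. By Lemma~\ref{lem:gadget}, the normalized model it defines is within that total variation distance. In this model the component on the face $F=2^{A_{x_0}}$ and its lid has mean $2/3$ at the coordinate $z_F$. That is at distance at least $1/6$ from each of $0,\frac12,1$.
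\end{proof}

\section{Discussion}\label{sec:disc}

Several quantitative gaps remain. We describe a model, given its statistics, by $O(k\log^3k)$ real numbers. At least $k\lg k$ can be necessary, since for $k=2^n$ there are $nk+k-1$ parameters and only $k-1$ nontrivial moments. We do not know the right power of the logarithm.

With noisy statistics, each level of the tree takes a $q$th root of the error. This is the source of the factors $k^{o(1)}$. It would be interesting to make the dependence on $1/\tau$ in Theorem~\ref{thm:identify} a fixed polynomial. For separated models the algorithm of~\cite{GJMRS} has such a dependence on the accuracy, and it is far more practical than ours.

Our lower bounds use $n=O(k)$ observables. They do not exclude algorithms that are exponential in $k$ but have a smaller exponent on $n$. They also rely on means equal to $0$ or $1$. We do not know whether identifiability remains $\forall\R$-complete for models with all means in $(0,1)$, or for separated models with fewer than $2k-1$ observables.

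\end{document}
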